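# Min–max–min robust selection with arbitrarily many alternatives and budgeted uncertainty: linear time for one representative, NP-hardness for more

Claude

*Autonomous unpublished manuscript*

**Abstract.** At most $k$ alternatives, each consisting of $p$ out of $n$ representatives, are prepared in advance. An adversary then raises the costs within a continuous uncertainty budget, and the cheapest alternative is paid for. For $p=1$ and arbitrary $k$, the best known running time $O(n^2\log n)$ is reduced to $O(n)$. For every fixed $p\ge2$ and variable $k$, the problem is shown to be strongly NP-hard, NP-hard even for $k=n-1$, and W[1]-hard with respect to $k$. For fixed $p\ge 2$ and fixed $k\ge2$, it is solved in time $n^{\lfloor 2k/3\rfloor}$, and in time $n^{\lceil k/2\rceil}$ if $p=2$, up to factors polynomial in $\log n$ and in the bit length of the numbers.

**Keywords:** Robust optimization; Selection problem; Min–max–min; Budgeted uncertainty; Computational complexity

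## 1. Introduction

We consider a robust selection problem of Chassein and Goerigk [8], in the terminology of Brauner, Gurevsky and Kovalyov [5]. The elements of $N=\{1,\dots,n\}$ are called *representatives*. Representative $i$ has a rational lower cost $\underline c_i\ge0$, a rational deviation $d_i>0$ and an upper cost $\bar c_i=\underline c_i+d_i$. A rational budget $\Gamma>0$ defines the scenario set

$$Z=\Big\{z\in[0,1]^n \;\Big|\; \sum_{i\in N}z_i\le\Gamma\Big\}.$$

An *alternative* is a $p$-element subset of $N$. A *list* is a sequence $X=(X_1,\dots,X_h)$ of $h\le k$ alternatives, with repetitions allowed.

**Problem $p$-Min-Max-Min:** find a non-empty list $X$ that minimizes

$$V(X)=\max_{z\in Z}\ \min_{1\le j\le h}\ \sum_{i\in X_j}(\underline c_i+d_iz_i).$$

The optimal value is denoted by $\Delta^*$.

Brauner et al. [5] solved 1-Min-Max-Min with arbitrary $k$ in $O(n^2\log n)$ time. They asked whether this time can be reduced, whether their technique extends to $p\ge2$, and what the complexity is for variable $k$ and $p\ge2$. We obtain the following results.

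- For $p=1$ and arbitrary $k$, $O(n)$ time suffices (Theorem 1). As in [5], arithmetic operations have unit cost here.
- For every fixed $p\ge2$ and variable $k$, the problem is strongly NP-hard and has no fully polynomial time approximation scheme (FPTAS) unless P = NP (Theorem 2). Hence, unless P = NP, no polynomial algorithm for $p=1$ and arbitrary $k$ extends to any larger $p$.
- For every fixed $p\ge2$, the problem is NP-hard even for $k=n-1$ (Theorem 3), whereas $k\ge n$ is a known polynomial case. It is also W[1]-hard with respect to $k$ (Theorem 4 and Corollary 1).
- For fixed $p\ge2$ and fixed $k\ge2$, the problem is solvable in $\tilde O(n^{\lfloor2k/3\rfloor})$ time, and in $\tilde O(n^{\lceil k/2\rceil})$ time if $p=2$ (Theorem 5).

In the last item, $\tilde O$ hides a factor $L^{O(1)}$, where $L\ge\log n$ bounds the binary length of each input number. The degree of this factor depends on $p$ and $k$. Earlier work is reviewed in Section 2, and the results are proved in Sections 3–5.

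## 2. Literature review

Budgeted uncertainty is due to Bertsimas and Sim [3]. Buchheim and Kurtz [6] introduced min–max–min robustness. They showed that, for convex uncertainty sets, the case $k\ge n$ reduces to optimization over the convex hull of the feasible solutions. Kurtz [18] gave approximation guarantees for intermediate $k$, including a small additive error for $k$ close to $n$. Theorem 3 shows that exact optimization is already hard at $k=n-1$. Hardness results are known for two different models: min–max–min problems with a discrete budget (Goerigk et al. [15]) and two-stage selection (Goerigk et al. [14]).

For fixed $k$, Chassein et al. [9] and Chassein and Goerigk [8] reduced the problem to $O(n^{2k-1})$ subproblems. For $k=2$, an $O(n^4\log n)$ time algorithm is given in [8]. Tan and Gao [20] recently improved these bounds to $O(\kappa^k)$ subproblems and $O(\kappa^2n\log n)$ time, respectively, where $\kappa\le n$ is the number of distinct deviations. They also proved that the order $\kappa^k$ is necessary for candidate sets that do not depend on the feasible set, and they cite the bound of [5] for $p=1$.

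The bounds of [20] allow variable $p$ and do not depend on $L$. Theorem 5 improves on them when $p$ is fixed, the deviations are distinct and $L$ is polylogarithmic in $n$. For $k=2$, the time then drops from $O(n^3\log n)$ to nearly linear.

Several of our tools come from other areas. Theorem 1 is obtained by a reduction to the weighted average problem of Eppstein and Hirschberg [13]. Hulett et al. [17] proved that it is NP-hard to realize a degree sequence by a multigraph with the fewest adjacent vertex pairs. This is the closest predecessor of Theorem 2, whose proof adapts their approach and uses their result on numerical matching. The construction in Theorem 4 was suggested by the continuous knapsack problem with a cardinality constraint [11]. Section 5 combines a new exchange argument with color-coding [2], meet-in-the-middle [16] and range trees [10]. It also uses vertices of a hyperplane arrangement, as do [8,20].

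## 3. Properties and $O(n)$ time algorithm for 1-Min-Max-Min

We start with a reformulation that holds for all $p$. Write $u_+=\max\{u,0\}$, and let $D$ be the sum of the $p$ smallest upper costs. A single alternative shows that $\Delta^*\le D$.

A *weighted list* $(X,\lambda)$ assigns a weight $\lambda_j>0$ to each alternative $X_j$. Whenever a weight becomes zero, its alternative is deleted. The *total weight* is $\Lambda=\sum_j\lambda_j$, and the *load* of representative $i$ is $y_i=y_i(\lambda)=\sum_{j:\,i\in X_j}\lambda_j$. Define

$$\varphi_i(y)=\underline c_iy+(d_iy-1)_+,\qquad R(X,\lambda)=\frac{\Gamma+\sum_{i\in N}\varphi_i(y_i)}{\Lambda}.$$

The next lemma is a rescaled form of the dual used in [6,8,9].

**Lemma 1.** *The following properties hold.*

*(i) $V(X)=\min_\alpha\max_{z\in Z}\sum_{i}(\underline c_i+d_iz_i)\,y_i(\alpha)$, where $\alpha$ ranges over probability vectors.*

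*(ii) $V(X)\le R(X,\lambda)$ for every non-empty weighted list.*

*(iii) If $\Delta^*<D$, then $R(X,\lambda)=\Delta^*$ for some weighted list.*

**Proof.** Property (i) is the minimax theorem. Dualizing its inner maximum gives

$$V(X)=\min_{\alpha,\ \theta\ge0}\Big\{\Gamma\theta+\sum_{i\in N}\big[\underline c_i\,y_i(\alpha)+(d_i\,y_i(\alpha)-\theta)_+\big]\Big\}.$$

For $\theta>0$, the expression in braces equals $R(X,\alpha/\theta)$. Every weight vector has the form $\alpha/\theta$, which proves (ii). For $\theta=0$, the expression is a convex combination of the upper costs of the alternatives, so it is at least $D$. This proves (iii). □

For the rest of this section let $p=1$. A list is then a set $S\subseteq N$ with $1\le|S|\le k$. For non-empty $S$, put

$$\rho(S)=\frac{\Gamma+\sum_{i\in S}\underline c_i/d_i}{\sum_{i\in S}1/d_i},\qquad \rho^*=\min_{1\le|S|\le k}\rho(S).$$

This ratio also appears in [5]. Note that

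$$\Delta\le\rho(S)\iff\sum_{i\in S}\frac{\Delta-\underline c_i}{d_i}\le\Gamma. \tag{1}$$

**Lemma 2.** *We have $V(S)\le\rho(S)$ and $\Delta^*=\min\{D,\rho^*\}$.*

**Proof.** Property (ii) with weights $1/d_i$ gives $V(S)\le\rho(S)$. Hence $\Delta^*\le\Delta:=\min\{D,\rho^*\}$.

Conversely, take any feasible $S$. Set $z_i=(\Delta-\underline c_i)_+/d_i$ for $i\in S$, and $z_i=0$ otherwise. Then $z_i\le1$, because $\Delta\le D\le\bar c_i$. If $S'=\{i\mid z_i>0\}$ is non-empty, then $\Delta\le\rho(S')$, and (1) yields $\sum_iz_i\le\Gamma$. Thus $z\in Z$. In this scenario every member of $S$ costs at least $\Delta$, so $V(S)\ge\Delta$. □

The function $G(\Delta)=\sum_{i\in N}(\Delta-\underline c_i)_+/d_i$ is continuous, and it is strictly increasing wherever it is positive. Let $\Delta_0$ be the unique solution of $G(\Delta)=\Gamma$, and put

$$P=\{i\mid\underline c_i<\Delta_0\}=\{i\mid G(\underline c_i)<\Gamma\}.$$

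**Lemma 3.** *If $|P|\le k$, then $\rho^*=\rho(P)$. Otherwise, every feasible set attaining $\rho^*$ has exactly $k$ elements.*

**Proof.** By (1), $\rho(S)\ge\Delta_0$ for every non-empty $S$, with equality for $S=P$. This proves the first statement.

Let $|S|<k<|P|$ and choose $i\in P\setminus S$. The value $\rho(S\cup\{i\})$ is a weighted mean, with positive weights, of $\rho(S)$ and $\underline c_i$. Since $\underline c_i<\Delta_0\le\rho(S)$, it is smaller than $\rho(S)$. □

We use the following result of Eppstein and Hirschberg [13]. Given $n$ real values $v_i$, positive weights $w_i$ and any $k\le n$, a $k$-element set $S$ maximizing $\sum_{i\in S}v_i/\sum_{i\in S}w_i$ can be found in $O(n)$ time.

**Algorithm A.**

**Step 1.** Set $P:=\emptyset$ and $Q:=N$. While $Q\ne\emptyset$, find a median $\mu$ of the lower costs in $Q$ and compute $G(\mu)$. If $G(\mu)<\Gamma$, move all $i\in Q$ with $\underline c_i\le\mu$ to $P$. Otherwise, delete all $i\in Q$ with $\underline c_i\ge\mu$.

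**Step 2.** If $|P|\le k$, set $S:=P$. Otherwise, obtain $S$ from the algorithm of [13] with $v_i=-\Gamma/k-\underline c_i/d_i$ and $w_i=1/d_i$.

**Step 3.** If $\rho(S)<D$, output $S$. Otherwise, output one representative with the smallest upper cost.

**Theorem 1.** *Algorithm A solves 1-Min-Max-Min with arbitrary $k$ in $O(n)$ time.*

**Proof.** Step 1 computes $P$ by the monotonicity of $G$. For $|S|=k$, the ratio maximized in Step 2 equals $-\rho(S)$. Correctness therefore follows from Lemmas 2 and 3.

In Step 1, maintain the sums of $1/d_i$ and of $\underline c_i/d_i$ over the current set $P$. Its members have lower costs at most $\mu$, and the deleted representatives contribute nothing to $G(\mu)$. Hence $G(\mu)$ can be evaluated in $O(|Q|)$ time, and the same bound holds for finding $\mu$ [4]. Each iteration removes at least half of $Q$, so Step 1 takes $O(n)$ time. Steps 2 and 3 also take $O(n)$ time. □

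## 4. Computational complexity of $p$-Min-Max-Min for $p\ge2$

Throughout this section $p\ge2$ is fixed and $k$ is part of the input. Given positive *capacities* $w_i$, let $\pi(w)$ be the largest total weight of a weighted list whose loads satisfy $y_i\le w_i$ for all $i$.

**Observation 1.** *If $\Gamma=1$, $\underline c_i=0$ and $d_i=1/w_i$ for all $i$, then $\Delta^*=1/\pi(w)$.*

**Proof.** By property (i), $V(X)=\min_\alpha\max_iy_i(\alpha)/w_i$. The reciprocal of this maximum is the largest factor by which $\alpha$ can be scaled without exceeding a capacity. □

**Observation 2.** *Let $y\ge0$ have $s\ge1$ positive entries, each at most $\Lambda=\frac1p\sum_iy_i$. Then $y$ is the load vector of at most $s$ weighted alternatives.*

**Proof.** Restricted to its support, $y/\Lambda$ lies in the polytope $\{x\in[0,1]^s\mid\sum_ix_i=p\}$. This polytope has 0–1 vertices and dimension at most $s-1$. Apply Carathéodory's theorem. □

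By Observation 2 and the proof of Lemma 1, the case $k\ge n$ is a linear program in the loads, in agreement with [6].

**Observation 3.** *A multigraph with $v$ vertices and $e$ edges has at least $v-e$ components that are trees, counting isolated vertices. For any edge weights, the two color classes of a tree component have equal total load.*

**Proof.** A component that is not a tree has at least as many edges as vertices. Every edge of a tree has one end in each color class. □

**Theorem 2.** *For every fixed $p\ge2$, $p$-Min-Max-Min is strongly NP-hard and has no FPTAS unless P = NP. This holds even if $\Gamma=1$, all lower costs are zero and all deviations are integers.*

**Proof.** In Numerical Matching with Target Sums, we are given positive integers $a_j,b_j,t_j$, $j=1,\dots,m$, with $\sum_jt_j=\sum_j(a_j+b_j)$. The question is whether they can be partitioned into $m$ triples $(a,b,t)$, with one number from each sequence, such that $a+b=t$. This problem is strongly NP-hard even if the numbers within each sequence are distinct [17].

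Let $M$ be one more than twice the largest number. Create $3m$ *regular* representatives with capacities $a_j+M$, $b_j+3M$ and $t_j+4M$, and let $W$ be the sum of these capacities. They are pairwise distinct. If one of them is the sum of two others, then the multiples of $M$ must agree, so the three correspond to a triple with $a+b=t$. Add $p-2$ *dummy* representatives of capacity $W$, and set $k=2m$.

Suppose that the partition exists. For each triple, take the pair $\{a,t\}$ with weight $a+M$ and the pair $\{b,t\}$ with weight $b+3M$. Add all dummies to each pair. This gives $\pi(w)\ge W/2$.

Conversely, suppose that $\pi(w)>(W-1)/2$. Every alternative of a list attaining $\pi(w)$ contains at least two regular representatives. Keeping two from each gives a multigraph $H$ with $3m$ vertices and at most $2m$ edges. Let $\mu$ be the largest total edge weight in $H$ that respects the capacities. Then $\pi(w)\le\mu\le W/2$.

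The number $2\mu$ is the optimum of the same problem on the bipartite double cover of $H$, so it is an integer by total unimodularity. Therefore $2\mu=W$, and some weighting of $H$ makes every load equal to its capacity.

By Observation 3, $H$ has at least $m$ tree components. None has one vertex, since the capacities are positive. None has two vertices, since the capacities are distinct. Hence $H$ consists of $m$ paths with three vertices. In each path, the middle capacity is the sum of the other two, so the partition exists.

Now set $\Gamma=1$, $\underline c_i=0$ and $d_i=\lceil W^2/w_i\rceil$. Since $w_i\le W$,

$$W^2/w_i\le d_i\le(1+1/W)\,W^2/w_i.$$

With zero lower costs, $\Delta^*$ is monotone and positively homogeneous in $d$. By Observation 1, $\Delta^*\le2(W+1)$ if the partition exists, and otherwise

$$\Delta^*\ge\frac{2W^2}{W-1}>2(W+1)\Big(1+\frac1{W^2}\Big).$$

All numbers are polynomially bounded in $W$, which proves strong NP-hardness. Since $V(X)$ is computable by linear programming, an FPTAS with relative error $1/W^2$ would distinguish the two cases. □

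Our next result shows that the condition $k\ge n$ for polynomial solvability cannot be relaxed even by one.

**Theorem 3.** *For every fixed $p\ge2$, $p$-Min-Max-Min is NP-hard even if $k=n-1$, $\Gamma=1$ and all lower costs are zero.*

**Proof.** Equal Subset Sum asks whether positive integers $a_1,\dots,a_m$ admit disjoint non-empty index sets $A$ and $B$ with equal sums. It is NP-complete [21].

Put $M=1+\sum_ia_i$. Create $m+3$ regular representatives with *sizes* $a_1,\dots,a_m,2M,3M,4M$, and $p-2$ dummies. Thus $n=m+p+1$. Define

$$\Lambda_0=\frac{10M-1}{2},\qquad \varepsilon_t=n^{-t-1}\quad(t=1,\dots,p-2),\qquad E=\sum_t\varepsilon_t.$$

Then $(p+1)E<1$. The capacity of a regular representative is its size, except that size $2M$ receives capacity $2M+E$. Dummy $t$ has capacity $\Lambda_0-\varepsilon_t$.

The capacities sum to $p\Lambda_0$. Hence $\pi(w)\le\Lambda_0$, with equality exactly when $w$ is the load vector of at most $n-1$ weighted alternatives. By Observation 1, it suffices to show that this happens if and only if $A$ and $B$ exist.

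Suppose that $A$ and $B$ exist and have common sum $s\le(M-1)/2$. The north-west corner rule gives at most $|A|+|B|-1$ weighted pairs between $A$ and $B$, of total weight $s$, which put load $a_i$ on every $i\in A\cup B$. Add all dummies to these pairs.

The residual capacities are non-negative, vanish on $A\cup B$ and sum to $p(\Lambda_0-s)$. Each is at most $\Lambda_0-s$, because $\Lambda_0-s\ge9M/2$. By Observation 2, they are the loads of at most $n-|A|-|B|$ further alternatives. Altogether at most $n-1$ alternatives are used.

Conversely, let $w$ be the load vector of at most $n-1$ weighted alternatives. Their total weight is $\Lambda_0$. Call an alternative *complete* if it contains all dummies. The alternatives missing dummy $t$ have total weight $\varepsilon_t$, so one of them has its weight in $(\varepsilon_t/n,\varepsilon_t]$. These intervals are disjoint for different $t$. Therefore at least $p-2$ alternatives are incomplete. The total weight of all incomplete alternatives is at most $E$.

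At most $m+2$ alternatives are complete, and each defines an edge on the $m+3$ regular representatives. By Observation 3, this multigraph has a tree component. Let $A\ne\emptyset$ and $B$ be its color classes. The complete alternatives load $A$ and $B$ equally, and the incomplete ones contribute at most $pE$ in total. Thus the total sizes of $A$ and $B$ differ by at most $(p+1)E<1$. Being integers, they are equal, and in particular $B\neq\emptyset$.

Finally, a non-trivial combination of $2M,3M,4M$ with coefficients in $\{-1,0,1\}$ has absolute value at least $M>\sum_ia_i$. Hence $A,B\subseteq\{1,\dots,m\}$. □

We turn to small values of $k$. In the problem $k$-SUM, positive integers $a_1,\dots,a_m$ and $b$ are given. The question is whether $\sum_{i\in S}a_i=b$ for some $k$-element index set $S$.

**Theorem 4.** *For every fixed $p\ge2$, $k$-SUM reduces in linear time to $p$-Min-Max-Min with the same $k$ and with $n=m+p-1$.*

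**Proof.** Create regular representatives $i=1,\dots,m$ with $d_i=1/a_i$ and $\underline c_i=2-d_i/2$. Add $p-1$ *anchors* with lower cost $0$ and deviation $1/b$. Set $\Gamma=(k+1)/2$ and $\Delta_1=2+1/(2b)$, and note that $\Delta_1<D$. We show that $\Delta^*\le\Delta_1$ if and only if the set $S$ exists.

For a regular representative,

$$\varphi_i(y)=2y+\tfrac12\big(|y/a_i-1|-1\big).$$

Consider a weighted list in which every alternative contains all anchors. Let $S$ be the set of regular representatives that it uses. Then $|S|\le k$ and $\sum_{i\in S}y_i=\Lambda$. Substitution gives

$$\Lambda\big(R(X,\lambda)-\Delta_1\big)=\Big[(p-1)\Big(\frac\Lambda b-1\Big)_+-\frac12\Big(\frac\Lambda b-1\Big)\Big]+\frac{k-|S|}2+\frac12\sum_{i\in S}\Big|\frac{y_i}{a_i}-1\Big|.$$

The term in square brackets is at least $\frac12|\Lambda/b-1|$, and it vanishes for $\Lambda=b$. Therefore $R(X,\lambda)\le\Delta_1$ if and only if $\Lambda=b$, $|S|=k$ and $y_i=a_i$ for all $i\in S$. In particular, a solution of $k$-SUM gives $\Delta^*\le\Delta_1$ by property (ii).

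Conversely, let $\Delta^*\le\Delta_1$. By properties (ii) and (iii), some weighted list minimizes $R$ and has $R=\Delta^*$. The slopes of $\varphi_i$ are at most $1$ for anchors and at least $3/2$ for regular representatives. If an alternative missed an anchor, exchanging one of its regular representatives for that anchor would decrease $R$. So every alternative contains all anchors, and the equivalence above yields a solution of $k$-SUM. □

The problem $k$-SUM is W[1]-hard with respect to $k$ [12]. Under the Exponential Time Hypothesis (ETH), it cannot be solved in $m^{o(k)}$ time, even for numbers with $O(k\log m)$ bits [19].

**Corollary 1.** *For every fixed $p\ge2$, $p$-Min-Max-Min is W[1]-hard with respect to $k$. Under ETH, it cannot be solved in $n^{o(k)}$ time, even for numbers with $O(k\log n)$ bits.*

## 5. Properties and algorithm for fixed $p$ and $k$

In this section $p\ge2$ and $k\ge2$ are constants. For a trial value $\Delta\le D$, define

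$$\Phi(X,\lambda)=\sum_{i\in N}\varphi_i(y_i)-\Delta\Lambda.$$

The empty list is allowed and has $\Phi=0$.

At most $pk$ loads are positive, and $\varphi_i(y)\ge\bar c_iy-1$. Since every alternative has upper cost at least $D\ge\Delta$, it follows that $\Phi\ge-pk$. For each list, $\Phi$ is continuous and piecewise linear in $\lambda\ge0$, so its minimum is attained. By Lemma 1,

$$\Delta^*<\Delta\iff\min\Phi<-\Gamma, \tag{2}$$

and in this case every minimizer satisfies $V(X)<\Delta$. It is thus enough to minimize $\Phi$ quickly.

Call a representative *shared* if it occurs in at least two alternatives of a list. We first show that only few representatives ever need to be shared. Group the representatives by the value $\lfloor\log_2d_i\rfloor$. The *core* $K$ consists of

- the $pk$ representatives with the smallest lower costs in each group, and
- the $pk$ representatives with the smallest upper costs in $N$.

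Ties are broken arbitrarily, and a set with fewer than $pk$ members is taken entirely. There are $O(L)$ groups, so $|K|=O(L)$.

**Lemma 4.** *Every weighted list can be transformed, without changing its weights or increasing $\Phi$, into one whose shared representatives all belong to $K$.*

**Proof.** Let $i\notin K$ be shared. Let $X_j$ have the smallest weight among the alternatives containing $i$, and write $t=\lambda_j$. Then $y_i\ge2t$. By convexity, removing $i$ from $X_j$ decreases $\varphi_i(y_i)$ by at least $\varphi_i(2t)-\varphi_i(t)$. The list uses fewer than $pk$ distinct representatives, so any $pk$ representatives include an unused one.

If $d_it\le1$, take an unused core member $i'$ from the group of $i$ with $\underline c_{i'}\le\underline c_i$. Since $d_{i'}\le2d_i$,

$$\varphi_{i'}(t)\le\underline c_it+(2d_it-1)_+=\varphi_i(2t)-\varphi_i(t).$$

If $d_it>1$, take an unused core member $i'$ with $\bar c_{i'}\le\bar c_i$. Then

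$$\varphi_{i'}(t)\le\bar c_{i'}t\le\bar c_it=\varphi_i(2t)-\varphi_i(t).$$

In both cases, replacing $i$ by $i'$ in $X_j$ does not increase $\Phi$. Each replacement increases the number of distinct representatives used, so the process terminates. □

A *frame* consists of the following data.

- Sets $K_1,\dots,K_h\subseteq K$, where $h\le k$ and $|K_j|\le p$. Their union is denoted by $C$.
- For each $j$, a collection of $p-|K_j|$ *slots*.
- For each slot $s$, a non-empty set $N_s\subseteq N\setminus C$. These sets are pairwise disjoint.

A list *fits* the frame if each $X_j$ consists of $K_j$ and one member of $N_s$ for every slot $s$ of $j$.

**Lemma 5.** *In $\tilde O(n)$ time one can generate $L^{O(1)}$ frames such that every list whose shared representatives belong to $K$ fits one of them.*

**Proof.** Enumerate $h$ and the sets $K_j$. One of the $L^{O(1)}$ choices has $K_j$ equal to the shared part of $X_j$ for every $j$.

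The remaining members of the list are at most $pk$ distinct indices. They are distinguished by at most $(pk)^2$ positions of their binary expansions, one position for each pair. Enumerate these positions, and enumerate the assignments of distinct digit patterns on them to the slots. Let $N_s$ consist of the indices outside $C$ that have the pattern of slot $s$. Discard the choices in which some $N_s$ is empty. □

For a given frame and given weights $\lambda\ge0$, the slots can be filled independently. The smallest value of $\Phi$ is therefore

$$\Psi(\lambda)=\sum_{j=1}^hg_j(\lambda_j)+\sum_{i\in C}\varphi_i\Big(\sum_{j:\,i\in K_j}\lambda_j\Big),\qquad g_j(t)=-\Delta t+\sum_{s\text{ slot of }j}\ \min_{i\in N_s}\varphi_i(t).$$

Between consecutive values of $1/d_i$, the function $\min_{i\in N_s}\varphi_i(t)$ is the smaller of the two affine functions

$$t\min\{\underline c_i\mid i\in N_s,\ d_it\le1\}\quad\text{and}\quad t\min\{\bar c_i\mid i\in N_s,\ d_it>1\}-1,$$

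where a minimum over the empty set is $+\infty$. Hence $g_j$ is continuous and has $O(n)$ linear pieces. They can be computed in $\tilde O(n)$ time by sorting and taking prefix and suffix minima. If $j$ has no slot, then $g_j$ is linear.

Choose a minimizer of $\Phi$ with the fewest alternatives, and suppose that it is non-empty. By Lemmas 4 and 5, we may assume that it fits a generated frame. Call this frame *good*.

**Lemma 6.** *In the good frame, some minimizer of $\Psi$ is the unique solution of a system*

$$\lambda_j=\beta_j\quad(j\in J),\qquad y_i(\lambda)=1/d_i\quad(i\in I), \tag{3}$$

*where $I\subseteq C$, $|I|+|J|=h$, and each $\beta_j$ is a positive breakpoint of $g_j$.*

**Proof.** The hyperplanes in (3), taken over all breakpoints and all $i\in C$, divide the non-negative orthant into pointed polyhedra. On each of them $\Psi$ is affine and bounded below. Hence the minimum is attained at a vertex. No coordinate of this vertex is zero, since otherwise $\Phi$ would have a minimizer with fewer alternatives. The vertex is therefore determined by $h$ independent equations of the form (3). □

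We enumerate the pairs $(I,J)$ for which (3) is non-singular and every $g_j$ with $j\in J$ has a positive breakpoint. For each $i\in C$, we also enumerate which of the inequalities $y_i\le1/d_i$ and $y_i\ge1/d_i$ is imposed. There are $O(1)$ such choices per frame.

After a choice is made, all weights and the sum over $C$ in $\Psi$ are affine functions of $\beta=(\beta_j)_{j\in J}$. Let $Q$ be the set of indices $j\notin J$ that have a slot. Put $m=|J|$ and $q=|Q|$, so that $m+q\le k$. What remains is to minimize

$$\ell(\beta)+\sum_{j\in J}g_j(\beta_j)+\sum_{j\in Q}g_j(\lambda_j(\beta)) \tag{4}$$

over the tuples $\beta$ of positive breakpoints. Here $\ell$ is affine, and $\beta$ is subject to $O(1)$ affine inequalities, namely the imposed ones and $\lambda(\beta)\ge0$.

**Lemma 7.** *Problem (4) can be solved in $\tilde O(n+n^e)$ time for each of the following exponents:*

*(iv) $e=m$;*

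*(v) $e=\lceil m/2\rceil$, if $q=0$;*

*(vi) $e=q-1+\lceil(m+1)/2\rceil$, if $q\ge1$.*

**Proof.** For (iv), enumerate $\beta$ and evaluate the functions by binary search.

For (vi), enumerate a linear piece of $g_j$ for all but one index $j\in Q$. Each of these $O(n^{q-1})$ choices makes the corresponding terms affine and adds $O(1)$ inequalities. Let $j_0$ be the remaining index. Split $\beta$ into a part $\beta'$ with $\lfloor m/2\rfloor$ entries and a part $\beta''$ with $\lceil m/2\rceil$ entries. Write $\lambda_{j_0}(\beta)=\nu'(\beta')+\nu''(\beta'')$.

Fix $\beta'$ and a piece of $g_{j_0}$ with slope $\sigma$. Up to an additive constant, the objective becomes $u(\beta'')+\sigma\nu''(\beta'')$, where $u$ depends neither on $\beta'$ nor on the piece. All constraints, including the condition that $\lambda_{j_0}$ lies in the piece, are bounds on $O(1)$ fixed linear forms in $\beta''$.

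Represent each $\beta''$ by the point whose coordinates are the values of these forms. Attach to it the line $\sigma\mapsto u(\beta'')+\sigma\nu''(\beta'')$. We must find, among the points in an axis-parallel box, the one whose line is lowest at $\sigma$.

A range tree on $T$ points in fixed dimension has canonical subsets of total size $T\log^{O(1)}T$. It expresses the points in any box as a union of $\log^{O(1)}T$ such subsets [10]. Store the lower envelope of the lines of each canonical subset. A query then reduces to $\log^{O(1)}T$ binary searches. There are $O(n^{\lceil m/2\rceil})$ points and $O(n^{\lfloor m/2\rfloor+1})$ queries. Both numbers are $O(n^{\lceil(m+1)/2\rceil})$, which proves (vi).

For (v), use the same procedure without $j_0$ and with $\sigma=0$. It makes only $O(n^{\lfloor m/2\rfloor})$ queries. □

For $p=2$, view a frame as a multigraph. Its vertices are the members of $C$ and the slots, and its edges are the alternatives. Then $\Psi$ is a sum of functions of disjoint sets of variables, one for each component. The components can be optimized separately. The proof of Lemma 6 applies to each component of the good frame, because a zero weight in any of them would again give a minimizer with fewer alternatives.

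**Lemma 8.** *If $p=2$, then $q\le1$ in every problem (4) that arises from a single component.*

**Proof.** Let the component contain $s$ members of $C$. Exactly $|I|\le s$ of its edges lie outside $J$, so $q=0$ if $s=0$.

Let $s\ge1$. Slots are leaves, so the $s$ members of $C$ are connected by at least $s-1$ edges without slots. The functions $g_j$ of these edges are linear, so the edges belong to neither $J$ nor $Q$. Hence $q\le s-(s-1)=1$. □

Each value $V(X)$ is the optimum of a linear program of constant size with $O(L)$-bit coefficients. By Cramer's rule, we can compute a number $\delta=2^{-O(L)}$ such that distinct values $V(X)$ differ by at least $\delta$. We now have all parts of the algorithm.

**Algorithm B.**

**Step 1.** Compute the core and the frames of Lemma 5. Set $\Delta^-:=0$ and $\Delta^+:=D$. Let $X^*$ consist of one alternative with upper cost $D$.

**Step 2.** If $\Delta^+-\Delta^-<\delta$, output $X^*$ and stop. Otherwise, set $\Delta:=(\Delta^-+\Delta^+)/2$. For every frame, solve all problems (4) by Lemma 7, using the smallest available exponent. If $p=2$, do this for each component separately and combine the best results. Skip a frame if it, or one of its components, yields no feasible solution. Let $(X,\lambda)$ have the smallest value of $\Phi$ among the weighted lists obtained and the empty list.

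**Step 3.** If $\Phi(X,\lambda)<-\Gamma$, set $X^*:=X$ and $\Delta^+:=\Delta$. Otherwise, set $\Delta^-:=\Delta$. Return to Step 2.

**Theorem 5.** *For fixed $p\ge2$ and fixed $k\ge2$, Algorithm B solves $p$-Min-Max-Min in $\tilde O(n^{\lfloor2k/3\rfloor})$ time. For $p=2$, it runs in $\tilde O(n^{\lceil k/2\rceil})$ time.*

**Proof.** Every candidate in Step 2 is a weighted list. By Lemma 6, a minimizer of $\Phi$ is among the candidates. By (2), the inequalities $\Delta^-\le\Delta^*\le V(X^*)\le\Delta^+$ hold throughout. Hence $X^*$ is optimal on termination.

There are $O(L)$ iterations, each with $L^{O(1)}$ problems (4), and all numbers have $O(L)$ bits. It remains to bound the exponent $e$, which is an integer. Recall that $m\le k-q$.

- If $q=0$, then (v) gives $e\le\lceil k/2\rceil\le\lfloor2k/3\rfloor$.
- If $1\le q<k/3$, then (vi) gives $e\le q+m/2\le(k+q)/2<2k/3$.
- If $q\ge k/3$, then (iv) gives $e\le k-q\le2k/3$.

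For $p=2$, Lemma 8 leaves only $q=0$ and $q=1$. In the latter case $m\le k-1$, and (vi) gives $e\le\lceil k/2\rceil$. □

**Comment 1.** By Theorem 4, any $\tilde O(n^\gamma)$ time algorithm for fixed $p\ge2$ and fixed $k$, with $\gamma\ge1$, also solves $k$-SUM on $n$ numbers in $\tilde O(n^\gamma)$ time. Thus, for $p=2$ and even $k\ge4$, lowering the exponent in Theorem 5 would improve on meet-in-the-middle for $k$-SUM. For odd $k$, the exponent $\lceil k/2\rceil$ for $k$-SUM has recently been lowered [1,7], and we make no corresponding claim.

## 6. Conclusion

For a variable number of alternatives, the complexity of $p$-Min-Max-Min is now determined for every fixed $p$. The problem is solvable in linear time for $p=1$ and is strongly NP-hard for $p\ge2$. In the latter case it remains NP-hard for $k=n-1$, and under ETH the exponent of $n$ cannot be sublinear in $k$. For fixed $p\ge2$ and $k\ge2$, the exponent $\lfloor2k/3\rfloor$ is achievable, and $\lceil k/2\rceil$ is achievable for $p=2$, up to factors polynomial in $L$.

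It remains open whether the exponent $\lceil k/2\rceil$ can be reached for every fixed $p$, and whether the dependence on $L$ in Theorem 5 can be removed.
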